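# Optimal rates for overdispersion tests based on expected extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a departure from the Poisson model can be detected by comparing expected sample extremes. The alternatives dominate a Poisson law in the convex order, have their mean in a compact interval and satisfy a common exponential moment bound. Consider one-sided tests that combine $m$ expected maxima or minima, with subsample sizes depending on the sample size $n$ but not on the data. Up to logarithmic factors, their best separation rate is $n^{-m/(2m+6)}$ in Hellinger distance and $n^{-1/2+1/(4(3/2)^m-2)}$ in total variation. The polynomial loss disappears if the subsample size is set to $1/2$ in the formula for the expected minimum. This single statistic gives a test with Hellinger rate $\sqrt{\log n/n}$, and no Schur-convex test improves on it by more than a constant factor.

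## 1 Introduction

Counts often vary more than a Poisson distribution allows. One way to express this without a parametric alternative is to say that their distribution dominates a Poisson law in the *convex order*. Zero-inflated Poisson (ZIP), negative binomial and all other mixed Poisson distributions with finite mean have this property (see Shaked (1980)).

Baíllo *et al.* (2008) turned this description into a family of tests. Their discrepancies $\Lambda_{k:k}$ and $\Lambda_{1:k}$ compare the expected maximum or minimum of $k$ observations under the empirical and the fitted distributions. For each $k\ge2$, the population discrepancy is strictly positive under every overdispersed alternative. The power, however, depends heavily on $k$. Those authors use $k=2$ and $k=20$ in their simulations, and values up to $130$ in their data analysis. This leaves open what the best choice of $k$ achieves over the whole alternative, and how much is gained by using several values at once.

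Related procedures have been developed for other orders. Berrendero and Cárcamo (2011) use L-statistics to test second order stochastic dominance. Lando and Es-Salih Benjrada (2025) use expected order statistics for the convex transform order and choose the subsample size by simulation. Minimax rates for discrete goodness of fit are also available (Valiant and Valiant (2017), Balakrishnan and Wasserman (2019), Chhor and Carpentier (2020)), but they concern unrestricted tests and alternatives. We know of no earlier separation rates for tests based on expected extremes.

In this work we find these rates, for alternatives with mean in a compact interval and a bounded exponential moment. Every one-sided test built from a fixed number $m$ of preassigned discrepancies loses a power of $n$, and we compute the best exponent for each $m$. With one discrepancy, the best rates are $n^{-1/4}$ in total variation and $n^{-1/8}$ in Hellinger distance, up to logarithms.

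The loss is due to the restriction to integer $k$. The series that gives the expected minimum makes sense for every real $k>0$, and $k=1/2$ turns out to be the unique best value for the Hellinger distance. The corresponding functional is known in actuarial science. It is a proportional hazards premium (Wang (1995)) and, after subtracting the mean, the right-tail deviation of Wang (1998). Its estimation is studied by Jones and Zitikis (2003). We prove that the associated test is rate optimal in a class containing all Schur-convex tests. The latter are a classical choice for this problem because of their unbiasedness against unequal Poisson means (see Cohen and Sackrowitz (1987)).

All our rates are asymptotic and refer to the worst case. They are compatible with a good performance of an integer $k$ against a particular parametric alternative.

Section 2 shows how the discrepancies control distances between convexly ordered laws. Section 3 states the main results. In Section 4 we carry the lower bound for $m$ discrepancies over to other null models. The appendix contains the proofs.

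## 2 The convex order and distances between count distributions

All laws are on $\{0,1,2,\dots\}$ and are identified with their probability vectors. We write $p_j$ and $s_j=\sum_{i\ge j}p_i$ for the probabilities and tails of a reference law $P$, and $q_j$ and $t_j$ for those of a second law $G$. We assume that, for some $\kappa\in(0,1/10]$,
$$
p_j\ge\kappa s_j,\qquad s_{j+1}\ge \frac{\kappa s_j}{j+1},\qquad j\ge0. \tag{1}
$$
In particular, $s_{j+1}\le(1-\kappa)s_j$. The Poisson law $P_\theta$ satisfies (1) uniformly on compact subsets of $\theta>0$, because $s_j\le e^\theta p_j$ and $p_{j+1}=\theta p_j/(j+1)$.

We index the total variation and Hellinger distances by $\gamma\in\{1,1/2\}$:
$$
d_1(G,P)=\frac12\sum_{j\ge0}|q_j-p_j|,\qquad d_{1/2}(G,P)=\Big(\sum_{j\ge0}(\sqrt{q_j}-\sqrt{p_j})^2\Big)^{1/2}.
$$
For $a>0$ we also put $W_a(G,P)=\sum_{j\ge1}|t_j^a-s_j^a|$. Then $d_1\le d_{1/2}$ and $d_1\le W_1$.

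A *kernel* is a continuous concave function $g$ on $[0,1]$, of class $C^2$ on $(0,1]$, with $g(0)=0$ and $g'(u)=O(u^{a-1})$ at zero for some $a>0$. Define
$$
M_g(G)=\sum_{j\ge1}g(t_j),\qquad D_g=M_g(G)-M_g(P).
$$
The kernel $1-(1-u)^k$ gives the expected maximum of $k$ observations. The kernel $-u^k$ gives minus their expected minimum.

Suppose that $G$ has a finite exponential moment, and let
$$
Q_G(u)=\#\{j\ge1:t_j>u\},\qquad A(u)=\int_0^u\big(Q_G(x)-Q_P(x)\big)\,dx .
$$
The relation $P\le_{\rm cx}G$ means that every convex function has at least as large an expectation under $G$ as under $P$. It is equivalent to $A\ge0$ and $A(1)=0$ (Shaked and Shanthikumar (2007), Theorem 3.A.5). We have $M_g(G)=\int_0^1Q_Gg'$ and, almost everywhere, $|A'(u)|=\sum_j|1_{\{t_j>u\}}-1_{\{s_j>u\}}|$. Integration by parts and Fubini's theorem therefore give
$$
D_g=\int_0^1A(u)\,|g''(u)|\,du,\qquad W_\gamma(G,P)=\gamma\int_0^1|A'(u)|\,u^{\gamma-1}\,du. \tag{2}
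$$
Thus the discrepancies measure $A$, whereas the distances are controlled by $A'$. The next result connects the two.

**Proposition 1.** *Let $P$ satisfy (1), and let $G\ge_{\rm cx}P$ have a finite exponential moment. The following hold with constants depending only on $\kappa$.*

*(a) For $\gamma\in\{1,1/2\}$ and $0\le a<b\le1$,*
$$
\int_a^b|A'(u)|\,u^{\gamma-1}\,du\le C\int_{2a/3}^{\min(1,3b/2)}A(u)\,u^{\gamma-2}\,du .
$$

*(b) $d_{1/2}(G,P)\le C\,W_{1/2}(G,P)\le C'\sum_{j\ge1}(\sqrt{t_j}-\sqrt{s_j})$.*

The last sum has terms of both signs. Part (b) says that, under the convex order, cancellation reduces it by at most a constant factor.

## 3 Separation rates of tests for overdispersion

### 3.1 The testing problem

Fix $0<\theta_0<\theta_1$, $\tau>0$, $B>\exp(\theta_1(e^\tau-1))$ and $0<\alpha<\beta<1$. The null hypothesis is $\mathcal P=\{P_\theta:\theta>0\}$. The alternatives are taken from
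$$
\mathcal A=\{G:\ P_\theta\le_{\rm cx}G\text{ for some }\theta\in[\theta_0,\theta_1],\ \ \mathrm E_Ge^{\tau Y}\le B\}.
$$
Unless otherwise stated, the positive constants $c$ and $C$, and the meaning of "large $n$", depend only on these six numbers.

Given a sample $Y_1,\dots,Y_n$, let $N=(N_0,N_1,\dots)$ be its vector of frequencies. Let $F_n=N/n$ be the empirical law, with tails $\hat t_j$. A test is a function $\phi(N)\in[0,1]$. It has level $\alpha$ if $\mathrm E_P\phi\le\alpha$ for all $P\in\mathcal P$. As in the minimax theory of testing (see Baraud (2002)), we judge it by its *separation radius*
$$
\rho_\gamma(\phi)=\sup\{d_\gamma(G,\mathcal P):\ G\in\mathcal A,\ \mathrm E_G\phi<\beta\},
$$
where $d_\gamma(G,\mathcal P)=\inf_{\lambda>0}d_\gamma(G,P_\lambda)$. Every level $\alpha$ test has $\rho_\gamma(\phi)\ge cn^{-1/2}$; see (6) and (7) below.

Each kernel defines a discrepancy
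$$
\Lambda_g=M_g(F_n)-M_g(P_{\bar Y}).
$$
The statistics $\Lambda_{k:k}$ and $\Lambda_{1:k}$ of Baíllo *et al.* (2008) correspond to $g(u)=1-(1-u)^k$ and $g(u)=-u^k$, with integer $k\ge2$.

A *one-sided test based on* $\Lambda_{g_1},\dots,\Lambda_{g_m}$ is a test of the form
$$
\phi=\Phi(\bar Y,N_0,\Lambda_{g_1},\dots,\Lambda_{g_m}),
$$
with $\Phi$ nondecreasing in each of its last $m$ arguments. The dependence on $\bar Y$ and $N_0$ is arbitrary. This covers parametric bootstrap calibration and any monotone combination of the individual p-values. It also allows the simultaneous use of the usual zero-inflation statistics, which are functions of $(\bar Y,N_0)$. The kernels may depend on $n$, but not on the data.

For the upper bounds we use the *conditional test* of a statistic $T$. It rejects when $T>c_T(\bar Y)$, where $c_T(\lambda)$ is the $(1-\alpha)$-quantile of $T$ given $\bar Y=\lambda$ under the null. This conditional law is free of $\theta$: it is obtained by throwing $n\lambda$ balls uniformly into $n$ boxes. The test therefore has level $\alpha$ for every $n$.

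### 3.2 Tests based on $m$ expected extremes

For $\gamma\in\{1,1/2\}$, define
$$
x_0=0,\qquad(2-\gamma)x_l=1+\tfrac32x_{l-1},\qquad \nu_\gamma(m)=\frac{\gamma x_m}{2(1+\gamma x_m)}. \tag{3}
$$
The solution is $x_l=2((3/2)^l-1)$ for $\gamma=1$, and $x_l=2l/3$ for $\gamma=1/2$. Hence
$$
\nu_1(m)=\frac12-\frac1{4(3/2)^m-2},\qquad \nu_{1/2}(m)=\frac m{2m+6}.
$$

**Theorem 1.** *Let $\gamma\in\{1,1/2\}$. For large $n$, the following hold for every $m\ge1$.*

*(a) Every one-sided level $\alpha$ test based on $m$ of the discrepancies $\Lambda_{k:k},\Lambda_{1:k}$, $k=2,3,\dots$, satisfies*
$$
\rho_\gamma(\phi)\ge(\log n)^{-12}\,n^{-\nu_\gamma(m)}.
$$

*(b) Let $k_l=\max\{2,\lfloor n^{x_{l-1}/(2+2\gamma x_m)}\rfloor\}$ for $1\le l\le m$. The conditional test of $\max_lk_l^{-1/2}\Lambda_{k_l:k_l}$ satisfies*
$$
\rho_\gamma(\phi)\le Cm(\log n)\,n^{-\nu_\gamma(m)}.
$$

**Table 1.** Optimal exponents with $m$ discrepancies.

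| $m$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Total variation | 1/4 | 5/14 | 19/46 | 65/146 | 1/2 |
| Hellinger | 1/8 | 1/5 | 1/4 | 2/7 | 1/2 |

We have not tried to optimize the powers of the logarithm. Since the bounds are uniform in $m$, they also give the number of discrepancies that is necessary and sufficient for a radius $n^{-1/2}(\log n)^{O(1)}$. In total variation this number is
$$
\frac{\log\log n-\log\log\log n}{\log(3/2)}+O(1).
$$
In Hellinger distance it is of order $\log n/\log\log n$.

### 3.3 A test with subsample size one half

The proof of Theorem 1 suggests a remedy. Informally, the sensitivity of $\Lambda_g$ to a perturbation of given Hellinger size, placed where the tail probability is $u$, is proportional to $u^{3/2}|g''(u)|$. For an expected maximum this function peaks at $u$ of order $1/k$, so each $k$ inspects only one part of the tail. For $g(u)=\sqrt u$ it is constant.

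For real $k>0$, $k\ne1$, let $T_k$ be the discrepancy with kernel $\operatorname{sign}(1-k)u^k$. Then $T_k=\Lambda_{1:k}$ for integer $k\ge2$, and
$$
T_{1/2}=\sum_{j\ge1}\Big(\sqrt{\hat t_j}-\sqrt{P_{\bar Y}([j,\infty))}\Big).
$$

**Theorem 2.** *Fix a real $k>0$, $k\neq1$, and $\gamma\in\{1,1/2\}$. The conditional test of $T_k$ has*
$$
\rho_\gamma(\phi)=n^{-\min\{k,\ 1/2,\ \gamma/(2k)\}+o(1)},
$$
*and no one-sided level $\alpha$ test based on $T_k$ attains a larger exponent.*

The Hellinger exponent is $\min\{k,1/(4k)\}$, which equals $1/2$ only at $k=1/2$. For this value we can find the exact order of the radius and compare it with a much larger class of tests.

Let $e_j$ be the unit mass at $j$, and put
$$
v_j=e_{j-1}-2e_j+e_{j+1}.
$$
Replacing $N$ by $N+v_j$ turns two observations equal to $j$ into $j-1$ and $j+1$. We call this a *spread at $j$*. For $j\ge2$ it preserves $\bar Y$ and $N_0$ and, by concavity, does not decrease any $\Lambda_g$.

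A test is *monotone* if $\phi(N+v_j)\ge\phi(N)$ whenever $j\ge2$ and $N_j\ge2$. One-sided tests based on any number of discrepancies are monotone. So is every test that is a Schur-convex function of $(Y_1,\dots,Y_n)$.

**Theorem 3.** *For large $n$:*

*(a) The conditional test of $T_{1/2}$ satisfies $\rho_1(\phi)\le\rho_{1/2}(\phi)\le C\sqrt{\log n/n}$.*

*(b) Every monotone level $\alpha$ test satisfies $\rho_{1/2}(\phi)\ge c\sqrt{\log n/n}$.*

The test in (a) has no tuning parameter and does not use $\theta_0,\theta_1,\tau$ or $B$. For comparison, the one-sided test based on Fisher's index of dispersion has Hellinger radius at least $n^{-1/4-o(1)}$ (see the remark after Lemma 3). We do not determine the best radius among non-monotone tests. It is smaller than that in (a) by at most a factor of order $\sqrt{\log n}$.

## 4 Extensions to other null models

The construction behind Theorem 1(a) uses only (1). That condition also holds for every ZIP, negative binomial and zero-inflated negative binomial law. Indeed, for a negative binomial law $p_{j+1}/p_j$ has a limit in $(0,1)$, and zero-inflation multiplies all $p_j$ and $s_j$ with $j\ge1$ by the same constant.

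**Proposition 2.** *Let $P$ satisfy (1) and let $\gamma\in\{1,1/2\}$. Let $\phi$ be a test depending on $\bar Y$, $N_0$ and $m$ empirical expected maxima or minima with preassigned subsample sizes $k\ge2$. Suppose that $\phi$ is nondecreasing in the maxima and nonincreasing in the minima. For $n\ge n_0(\kappa)$ there is a law $G\ge_{\rm cx}P$ with $q_0=p_0$ such that*
$$
d_\gamma(G,P)\ge(\log n)^{-12}n^{-\nu_\gamma(m)},\qquad \mathrm E_G\phi\le\mathrm E_P\phi+C_\kappa(\log n)^{-1/2}.
$$

No assumption on the level is needed here. The maximum likelihood estimates in the ZIP model are functions of $(\bar Y,N_0)$. Hence Proposition 2 applies, for preassigned values of $k$, to the bootstrap test of the ZIP model that Baíllo *et al.* (2008) use for the fetal lamb data. It also applies to the negative binomial models with known shape. It does not cover a shape estimated by maximum likelihood.

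## 5 Appendix: Proofs

We write $L=\log n$, $\delta=n^{-1/2}$ and $\Theta=[\theta_0/2,2\theta_1]$. For $G\in\mathcal A$, the reference law is $P=P_\theta$, where $\theta$ is the mean of $G$. Note that $t_j\le Be^{-\tau j}$ and $\operatorname{Var}_G\bar Y\le C/n$.

### Proof of Proposition 1

Put $R=1/(1-\kappa)$, so that $R^2<3/2$. Since $s_j/s_{j+1}\ge R$, each interval $[s_{j+1},s_j]$ can be cut into blocks whose endpoints have ratio in $[R,R^2]$.

Inside a block $I$, the function $Q_P$ is constant and $Q_G$ is nonincreasing. Thus $A$ is concave and nonnegative on $I$, and
$$
\int_I|A'|\le2\max_IA\le\frac4{|I|}\int_IA\le\frac4\kappa\int_I\frac{A(u)}u\,du .
$$
The weight $u^{\gamma-1}$ varies by a bounded factor on $I$. Summing over the blocks that meet $(a,b)$ proves (a). Taking $a=0$ and $b=1$, and using (2), gives the second inequality in (b).

For the first, let $y_j=\sqrt{t_j}-\sqrt{s_j}$. Fix $j$, and put $y=|y_j|+|y_{j+1}|$ and $x=|\sqrt{q_j}-\sqrt{p_j}|$. Then
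$$
x\max\{x,\sqrt{\kappa s_j}\}\le|q_j-p_j|\le2y\sqrt{s_j}+y^2 .
$$
It follows that $x\le(1+2\kappa^{-1/2})y$. Since $y_0=0$,
$$
d_{1/2}^2(G,P)\le C\sum_{j\ge1}(\sqrt{t_j}-\sqrt{s_j})^2, \tag{4}
$$
and (b) follows. ∎

### Tools for the upper bounds

Let $\mathrm E^\lambda$ denote expectation under the null hypothesis given $\bar Y=\lambda$. By Markov's inequality, $c_T(\lambda)\le\mathrm E^\lambda(T_+)/\alpha$.

**Lemma 1.** *Let $n\ge2$ and $\lambda\in\Theta$, with $n\lambda$ an integer.*

*(a) For every $\psi\ge0$ that is square integrable under $P_\lambda$,*
$$
\mathrm E^\lambda\psi(Y_1)\le C\,\mathrm E_{P_\lambda}\psi,\qquad \mathrm E^\lambda\Big(\frac1n\sum_i\psi(Y_i)-\mathrm E_{P_\lambda}\psi\Big)^2\le\frac Cn\operatorname{Var}_{P_\lambda}\psi .
$$

*(b) For $0<a\le1/2$, $G\in\mathcal A$ and $\theta\in\Theta$,*
$$
\mathrm E_GW_a(F_n,G)+\mathrm E^\lambda W_a(F_n,P_\lambda)\le C_aLn^{-a},\qquad W_a(P_\lambda,P_\theta)\le C_a|\lambda-\theta| .
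$$

*Proof.* Split the sample into two parts, each of size at least $n/3$. The conditional law of one part has density $P_{n'\lambda}(\{n\lambda-x\})/P_{n\lambda}(\{n\lambda\})$ with respect to independent sampling from $P_\lambda$. Here $x$ is the sum of that part and $n'$ is the size of the other. By Stirling's formula this density is bounded by a constant. Applying the bound to each part gives (a).

Under $G$ we have $\mathrm E(\sqrt{\hat t_j}-\sqrt{t_j})^2\le C\min(1/n,t_j)$. By (a), the same holds under $\mathrm E^\lambda$ with the tails of $P_\lambda$ in place of $t_j$. Now use $|x^a-y^a|\le|\sqrt x-\sqrt y|^{2a}$, Jensen's inequality and the exponential decay of the tails. This gives the first bound in (b).

The second follows from $\partial_\lambda s_j^a=as_j^{a-1}p_{j-1}\le ajs_j^a/\lambda$, which is summable uniformly on $\Theta$. ∎

For $G\in\mathcal A$ we have $|A'(u)|\le C\log(e/u)$. Therefore
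$$
\int_0^b|A'(u)|\,u^{\gamma-1}\,du\le CLb^\gamma,\qquad 1/n\le b\le1. \tag{5}
$$

### Tools for the lower bounds

For $j\ge2$ and $0\le\varepsilon\le p_j/2$, the law $G=P+\varepsilon v_j$ dominates $P$ and has $q_0=p_0$. Directly from the definitions, $d_\gamma(G,P)\ge\varepsilon s_j^{\gamma-1}$.

Now let $G$ be any law with $q_0=e^{-\theta}$, where $\theta\in\Theta$. For every $\lambda>0$,
$$
d_\gamma(P_\theta,P_\lambda)\le C\min(1,|\theta-\lambda|)\le C|e^{-\theta}-e^{-\lambda}|\le Cd_\gamma(G,P_\lambda).
$$
By the triangle inequality,
$$
d_\gamma(G,\mathcal P)\ge c\,d_\gamma(G,P_\theta). \tag{6}
$$

We also use the standard inequality $d_1(G^{\otimes n},P^{\otimes n})\le\sqrt n\,d_{1/2}(G,P)$. For every test it gives
$$
\mathrm E_{P+\varepsilon v_2}\phi\le\mathrm E_P\phi+C\varepsilon\sqrt n. \tag{7}
$$
With $\varepsilon$ a small multiple of $\delta$, (6) and (7) show that $\rho_\gamma(\phi)\ge c\delta$ for all level $\alpha$ tests.

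The next lemma says that sampling from $G+\varepsilon v_j$ is almost the same as sampling from $G$ and then making $n\varepsilon$ spreads. Its first part is a smoothing estimate of the kind used in Poisson approximation (see Barbour and Xia (1999)). We write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors. Tests are set to zero on vectors with a negative entry.

**Lemma 2.** *Let $N$ be the frequency vector of a sample of size $n$ from $G$. The following hold with an absolute constant $C$.*

*(a) For $a\ne b$, $\mathrm{TV}(N,N+e_a-e_b)\le C/\sqrt{n\min(q_a,q_b)}$.*

*(b) Let $\pi=\min(q_{j-1},q_j,q_{j+1})$ and $\varepsilon=r/n\le\pi/4$, with $r$ a positive integer. If $N'$ is the frequency vector of a sample of size $n$ from $G+\varepsilon v_j$, then $\mathrm{TV}(N',N+rv_j)\le C\sqrt{\varepsilon/\pi}$.*

*Proof.* Given the other frequencies, $N_a$ is binomial with parameters $S=N_a+N_b$ and $y=q_a/(q_a+q_b)$. By unimodality, its distance to its unit shift equals its largest probability. This is at most $C(Sy(1-y))^{-1/2}$. Moreover,
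$$
y(1-y)\,\mathrm ES\ge\tfrac n2\min(q_a,q_b),\qquad \Pr(S<\mathrm ES/2)\le4/\mathrm ES .
$$
Part (a) follows.

For (b), write $G=(1-2\varepsilon)G^*+2\varepsilon e_j$. The law $G^*$ has mass at least $\pi/2$ at each of $j-1$, $j$ and $j+1$, and
$$
G+\varepsilon v_j=(1-2\varepsilon)G^*+\varepsilon e_{j-1}+\varepsilon e_{j+1}.
$$
Let $(U_1,U_2,n-U_1-U_2)$ be multinomial with probabilities $(\varepsilon,\varepsilon,1-2\varepsilon)$. Let $N^*$ count $n-U_1-U_2$ observations from $G^*$. We may take
$$
N=N^*+(U_1+U_2)e_j,\qquad N'=N^*+U_1e_{j-1}+U_2e_{j+1}.
$$
Then
$$
N'-(N+rv_j)=(U_1-r)(e_{j-1}-e_j)+(U_2-r)(e_{j+1}-e_j).
$$
Condition on $U_1$ and $U_2$. If $U_1+U_2\le n/2$, part (a) and the triangle inequality bound the conditional distance by $C(|U_1-r|+|U_2-r|)/\sqrt{n\pi}$. Finally, $\mathrm E|U_i-r|\le\sqrt r$ and $\Pr(U_1+U_2>n/2)\le4\varepsilon$. ∎

The following lemma is the main step. A small number of spreads can be made at every well-populated value without any test noticing. If these spreads raise each discrepancy at least as much as a given alternative does, a one-sided test must miss that alternative too. Put
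$$
\mathcal J=\{i\ge2:ns_i\ge L^4\}.
$$
By (1), $s_i\ge1/n$ implies $i\le CL$. Hence $|\mathcal J|\le CL$ and
$$
s_{i+1}\ge cs_i/L\quad\text{whenever }s_i\ge1/n. \tag{8}
$$

**Lemma 3.** *Let $P$ satisfy (1). Let $\phi$ be a test depending on $\bar Y,N_0,M_{g_1}(F_n),\dots,M_{g_m}(F_n)$, nondecreasing in the last $m$ arguments. Let $j\in\mathcal J$ and $\varepsilon=r/n\le s_j/L^2$, with $r$ a positive integer. Suppose that for each $g\in\{g_1,\dots,g_m\}$ there is $i\in\mathcal J$ such that*
$$
\varepsilon s_j\max_{[s_{j+1}/2,\ \min(1,2s_j)]}|g''|\ \le\ L^{-3}\delta\,s_i^{3/2}\min_{[s_{i+1},\,s_i]}|g''|. \tag{9}
$$
*Then $\mathrm E_{P+\varepsilon v_j}\phi\le\mathrm E_P\phi+C_\kappa L^{-1/2}$ for $n\ge n_0(\kappa)$.*

*Proof.* Let $N$ come from $P$, and set
$$
r_i=\lceil L^{-2}\sqrt{ns_i}\rceil\le2L^{-2}\sqrt{ns_i}\quad(i\in\mathcal J),\qquad \tilde N=N+\sum_{i\in\mathcal J}r_iv_i .
$$
By (1) and (8), $\min(p_{i-1},p_i,p_{i+1})\ge cs_i/L$ on $\mathcal J$. Each $v_i$ is a sum of two unit shifts, so Lemma 2(a) gives
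$$
\mathrm{TV}(N,\tilde N)\le C\sum_{i\in\mathcal J}r_i\sqrt{L/(ns_i)}\le CL^{-1/2}.
$$
Lemma 2(b) gives
$$
\mathrm E_{P+\varepsilon v_j}\phi\le\mathrm E\phi(N+rv_j)+CL^{-1/2}.
$$
It remains to compare $\phi(N+rv_j)$ with $\phi(\tilde N)$.

By Chebyshev's inequality and (8), with probability at least $1-CL^{-2}$ we have $|\hat t_i-s_i|\le\kappa s_i/8$ for all $i\in\mathcal J\cup(\mathcal J+1)$. We work on this event, where $N_i\ge3np_i/4$ for $i\in\mathcal J$. Making $r'\le np_i/8$ spreads at $i\in\mathcal J$ increases $M_g(F_n)$ by exactly
$$
\int_0^{r'/n}\int_{\hat t_{i+1}+x}^{\hat t_i-x}|g''(u)|\,du\,dx .
$$
The inner interval contains $[s_{i+1}+p_i/4,\ s_i-p_i/4]$ and is contained in $[s_{i+1}/2,\ \min(1,2s_i)]$. For large $n$ we have $r\le np_j/8$ and $r_i\le np_i/8$.

Hence the $r$ spreads at $j$ raise $M_g$ by at most twice the left side of (9). The $r_i$ spreads at $i$ raise it by at least $\kappa L/2$ times the right side. The remaining spreads that define $\tilde N$ are all feasible and cannot decrease $M_g$. None of the spreads changes $(\bar Y,N_0)$. Thus $\phi(N+rv_j)\le\phi(\tilde N)$ on our event once $\kappa L\ge4$. ∎

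If $P=P_\theta$ with $\theta\in[\theta_0,\theta_1]$, the alternative in Lemma 3 belongs to $\mathcal A$ for large $n$. Its exponential moment exceeds that of $P_\theta$ by at most $2\varepsilon e^{\tau(j+1)}\le CL^{-2}$.

*Remark.* Every spread increases $\sum_iY_i^2$ by $2$, wherever it is made. The proof therefore applies to Fisher's index of dispersion, with (9) replaced by $r\le r_2$. Take $r=\lfloor L^{-3}\sqrt n\rfloor$ and let $j$ be the last index with $s_j\ge\delta$. By (6) and (8), the Hellinger radius of that test is at least $c\varepsilon/\sqrt{s_j}\ge cL^{-7/2}n^{-1/4}$.

### Proofs of Theorem 1 and Proposition 2

Put $\omega=n^{-\nu_\gamma(m)}$, $z=\delta/\omega=\delta^{1/(1+\gamma x_m)}$ and $u_l=z^{x_l}$. By (3),
$$
1=u_0>u_1>\dots>u_m\ge\omega^2\ge1/n,\qquad u_m^\gamma=\omega,\qquad \omega u_l^{2-\gamma}=\delta u_{l-1}^{3/2}. \tag{10}
$$

*The lower bounds.* We first prove Proposition 2. If $\omega\le L^{11}\delta$, take $G=P+L^{-1/2}\delta v_2$ and use (7). This law satisfies $d_\gamma(G,P)\ge L^{-23/2}\omega$.

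Suppose now that $\omega>L^{11}\delta$. Since $x_1\ge2/3$, we have $u_1\le L^{-7}$. Also, $nu_m\ge L^{22}$.

Consider $m+1$ disjoint classes of statistics. Class $0$ consists of all the minima, together with the maxima having $k\le L^3$. For $1\le l\le m$, class $l$ consists of the maxima with $L^3/u_{l-1}<k\le L^3/u_l$. Some class $l$ contains none of the $m$ statistics used by $\phi$.

If $l=0$, set $j=2$. Otherwise let $j$ be the last index with $s_j\ge u_l$. In both cases $j\in\mathcal J$ and, by (8),
$$
cu_l\le s_j\le CLu_l,\qquad s_{j+1}\ge cu_l/L .
$$
Define
$$
\varepsilon=\frac1n\big\lfloor nL^{-11}\omega u_l^{1-\gamma}\big\rfloor,\qquad G=P+\varepsilon v_j .
$$
By (10), $u_m\le\omega u_l^{1-\gamma}\le u_l$. Thus the integer part is at least $L^{11}-1$, and $\varepsilon\le s_j/L^2$ for large $n$. Furthermore,
$$
d_\gamma(G,P)\ge\varepsilon s_j^{\gamma-1}\ge cL^{-23/2}\omega . \tag{11}
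$$
When $l\ge1$, (10) also gives
$$
\varepsilon s_j\le CL^{-10}\delta u_{l-1}^{3/2}. \tag{12}
$$

We verify (9) for each statistic outside class $l$. Let $K$ be the ratio of the maximum to the minimum appearing in (9). For a maximum, $|g''(u)|=k(k-1)(1-u)^{k-2}$. For a minimum, $|g''(u)|=k(k-1)u^{k-2}$.

1. *Maxima with $k>L^3/u_l$.* Take $i=\max\mathcal J$. Then $s_i\le CL^5/n\le s_{j+1}/4$, so $K\le e^{-(k-2)s_{j+1}/4}\le e^{-cL^2}$. Since $\varepsilon s_j\le1$ and $L^{-3}\delta s_i^{3/2}\ge n^{-2}$, (9) holds.

2. *Maxima with $k\le L^3/u_{l-1}$, where $l\ge1$.* Let $i$ be the first index with $s_i\le u_{l-1}/L^3$. Then $s_i\ge cu_{l-1}/L^4$ and $i\in\mathcal J$. Since $s_i\le1/k$, we have $K\le(1-1/k)^{-(k-2)}\le e$. Also $L^{-3}\delta s_i^{3/2}\ge cL^{-9}\delta u_{l-1}^{3/2}$. Now (12) gives (9).

3. *Minima, where $l\ge1$.* Take $i=2$. Since $2s_j\le CL^{-6}\le s_3$ and $|g''|$ is nondecreasing, $K\le1$. Again (12) gives (9).

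None of the thresholds on $n$ depends on $m$ or $k$. Lemma 3 and (11) prove Proposition 2.

For Theorem 1(a), take $P=P_{\theta_0}$. A one-sided test has the form required in Proposition 2, because $M_g(P_{\bar Y})$ depends only on $\bar Y$. For large $n$, the law $G$ just constructed lies in $\mathcal A$ and has power below $\beta$. By (6), $d_\gamma(G,\mathcal P)\ge cL^{-23/2}\omega\ge L^{-12}\omega$.

*The upper bound.* Note that $k_l=\max\{2,\lfloor1/u_{l-1}\rfloor\}\ge1/(2u_{l-1})$. Fix $G\in\mathcal A$, let $g_l(u)=1-(1-u)^{k_l}$, and put
$$
T=\max_lk_l^{-1/2}\Lambda_{g_l},\qquad D=\max_lk_l^{-1/2}D_{g_l}.
$$
On $[0,1]$, the derivative of $y\mapsto1-(1-y^2)^k$ lies between $0$ and $2\sqrt k$. Therefore
$$
|T|\le2W_{1/2}(F_n,P_{\bar Y}),\qquad |T-D|\le2W_{1/2}(F_n,G)+2W_{1/2}(P_{\bar Y},P_\theta).
$$
By Lemma 1, $c_T(\lambda)\le CL\delta$ for $\lambda\in\Theta$. By the same lemma and Markov's inequality, with $G$-probability at least $\beta$ we have $\bar Y\in\Theta$ and $|T-D|\le CL\delta$. So $\mathrm E_G\phi<\beta$ implies $D\le CL\delta$.

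On $[0,\min(1,3u_{l-1}/2)]$ we have $|g_l''|\ge ck_l^2$. This is immediate for $k_l=2$. For $k_l\ge3$ it follows from $u\le3/(2k_l)\le1/2$. Proposition 1(a), (2) and (10) now give
$$
\int_{u_l}^{u_{l-1}}|A'(u)|u^{\gamma-1}du\le Cu_l^{\gamma-2}k_l^{-2}D_{g_l}\le Cu_l^{\gamma-2}u_{l-1}^{3/2}D=C\frac\omega\delta D\le CL\omega .
$$
By (5), the integral over $(0,u_m)$ is also at most $CL\omega$. Summing, $d_\gamma(G,P_\theta)\le CW_\gamma(G,P_\theta)\le CmL\omega$. ∎

### Proof of Theorem 2

Here constants may depend on $k$. The kernel satisfies $|g''(u)|=k|k-1|u^{k-2}$.

Let $a=\min(k,1/2)$. Then $|g(x)-g(y)|\le C|x^a-y^a|$ on $[0,1]$. As in the preceding proof, Lemma 1 shows that $\mathrm E_G\phi<\beta$ implies $D_g\le CLn^{-a}$.

If $k\le\gamma$, Proposition 1(a) and (2) give $W_\gamma\le CD_g\le CLn^{-a}$. If $k>\gamma$, split the integral for $W_\gamma$ at $b=\delta^{1/k}\ge1/n$. Then (5) and Proposition 1(a) give
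$$
W_\gamma\le CLb^\gamma+Cb^{\gamma-k}D_g\le CLn^{-\gamma/(2k)} .
$$
This proves the upper bound.

For the lower bound, take $P=P_{\theta_0}$. The case $1/2\le k\le\gamma$ follows from $\rho_\gamma(\phi)\ge c\delta$.

If $k<1/2$, fix $\sigma\in(k,1)$. Take $j=2$, $i=\max\mathcal J$ and $\varepsilon=\lfloor n^{1-\sigma}\rfloor/n$. Since $s_i=n^{-1+o(1)}$, the left and right sides of (9) are $n^{-\sigma+o(1)}$ and $n^{-k+o(1)}$. Lemma 3 and (6) give $\rho_\gamma(\phi)\ge cn^{-\sigma}$. Let $\sigma\downarrow k$.

If $k>\gamma$, fix $\sigma\in(1/(2k),1)$. Let $j$ be the last index with $s_j\ge n^{-\sigma}$, and take $i=2$ and $\varepsilon=\lfloor ns_j/L^2\rfloor/n$. By (8), the two sides of (9) are $n^{-\sigma k+o(1)}$ and $n^{-1/2+o(1)}$. Hence $\rho_\gamma(\phi)\ge c\varepsilon s_j^{\gamma-1}=n^{-\sigma\gamma+o(1)}$. Let $\sigma\downarrow1/(2k)$. ∎

### Proof of Theorem 3

*Part (a).* Put $h=L/n$. We compare $\sqrt u$ with the smaller kernel $f(u)=u/\sqrt{u+h}$. The ratio $f(u)/\sqrt u$ is increasing, and
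$$
0\le f'(u)\le(u+h)^{-1/2},\qquad \tfrac14(u+h)^{-3/2}\le-f''(u)\le(u+h)^{-3/2}. \tag{13}
$$
Fix $G\in\mathcal A$ and let $V=\sum_{j\ge1}|f(t_j)-f(s_j)|$.

*Step 1: $D_f$ controls the distance.* We show that
$$
V+d_{1/2}(G,P_\theta)\le C(D_f+\sqrt h). \tag{14}
$$
By Proposition 1(a), (2) and (13),
$$
V':=\sum_{j\ge1}|f(t_j\vee h)-f(s_j\vee h)|=\int_h^1|A'|f'\le CD_f .
$$
Now $V=D_f+2\sum_j(f(s_j)-f(t_j))_+$. By the geometric decay of $s_j$, the indices with $s_j<4h$ contribute at most $C\sqrt h$. For the other indices $f(s_j)\ge2f(h)$, and so
$$
(f(s_j)-f(t_j))_+\le2|f(s_j)-f(t_j\vee h)| .
$$
Thus $V\le D_f+4V'+C\sqrt h$.

Next let $x>y\ge0$, $b=\sqrt x-\sqrt y$ and $\Delta=f(x)-f(y)$. Then
$$
\Delta\ge b\sqrt{x/(x+h)}\ge b^2/(b+\sqrt h),
$$
which implies $b^2\le\Delta^2+2\sqrt h\,\Delta$. Summing over the pairs $\{t_j,s_j\}$ and using (4) gives $d_{1/2}(G,P_\theta)\le C(V+\sqrt h)$. This proves (14).

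*Step 2: the critical value.* In this step only, $s_j$ denotes the tail of $P_\lambda$, with $\lambda\in\Theta$. On $\{\bar Y=\lambda\}$, concavity gives
$$
T_{1/2}\le\sum_{1\le j\le L}\frac{\hat t_j-s_j}{2\sqrt{s_j}}+\sum_{j>L}\sqrt{\hat t_j}.
$$
The first sum is the centered sample mean of $\psi(y)=\sum_{1\le j\le L}1_{\{y\ge j\}}/(2\sqrt{s_j})$, and
$$
\mathrm E_{P_\lambda}\psi^2\le\sum_{1\le i\le j\le L}\sqrt{s_j/s_i}\le CL .
$$
Also $\sum_{j>L}\sqrt{s_j}\le C/n$, because $s_j\le\lambda^j/j!$. Lemma 1(a) yields $c_{T_{1/2}}(\lambda)\le C\sqrt h$.

*Step 3: fluctuations under $G$.* For $x,t,y\in[0,1]$ we have $t+y(x-t)+h\ge(1-y)(t+h)$. Taylor's formula with integral remainder and (13) therefore give
$$
f(x)\ge f(t)+f'(t)(x-t)-2(x-t)^2(t+h)^{-3/2}.
$$
Consequently $M_f(F_n)\ge M_f(G)+Z-U$, where
$$
Z=\sum_{j\ge1}f'(t_j)(\hat t_j-t_j),\qquad U=2\sum_{j\ge1}\frac{(\hat t_j-t_j)^2}{(t_j+h)^{3/2}} .
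$$
The exponential decay of $t_j$ gives
$$
\mathrm EU\le\frac2{n\sqrt h}\sum_{j\ge1}\min(1,t_j/h)\le\frac{CL}{n\sqrt h}=C\sqrt h .
$$

Let $\xi_j=(t_j+h)^{-1/2}1_{\{Y\ge j\}}$. Then $\mathrm EZ=0$ and $n\operatorname{Var}Z\le\|\sum_j\xi_j\|^2$, with the norm of $L^2(G)$. Choose $J\le CL$ such that $\sum_{j>J}\sqrt{t_j}\le\delta$, and split the indices into three groups.

- For $j>J$, the norms $\|\xi_j\|$ sum to at most $\delta/\sqrt h\le1$.
- Consider the indices $j\le J$ with $s_j/2\le t_j\le2s_j$. If $i\le j$ are two of them, then $\mathrm E\xi_i\xi_j\le\sqrt{t_j/t_i}\le2(1-\kappa)^{(j-i)/2}$. The sum over this group has squared norm at most $CL$.
- For the remaining $j\le J$, the inequality $f(2u)\ge\sqrt2f(u)$ gives $|f(t_j)-f(s_j)|\ge cf(t_j)\ge c\sqrt h\,\|\xi_j\|^2$. By the Cauchy–Schwarz inequality, the sum over this group has squared norm at most $CLV/\sqrt h$.

Combining these bounds with (14), we obtain $\operatorname{Var}Z\le C(h+\sqrt h\,D_f)$.

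*Step 4: conclusion.* We have $0\le\sqrt u-f(u)\le\min(\sqrt u,h/\sqrt u)$. Geometric decay then gives $\sum_j(\sqrt{s_j}-f(s_j))\le C\sqrt h$. Hence
$$
T_{1/2}\ge D_f+Z-U-C\sqrt h-W_{1/2}(P_{\bar Y},P_\theta).
$$
Apply Steps 2 and 3, Lemma 1(b), and the inequalities of Markov and Chebyshev. With $G$-probability at least $\beta$, we have $\bar Y\in\Theta$ and
$$
T_{1/2}-c_{T_{1/2}}(\bar Y)\ge D_f-C\sqrt h-C(\sqrt h\,D_f)^{1/2}.
$$
The right side is positive once $D_f$ exceeds a large multiple of $\sqrt h$. So $\mathrm E_G\phi<\beta$ forces $D_f\le C\sqrt h$, and (14) proves (a).

*Part (b).* We make a Poisson law less dispersed at one point of its tail. We then restore the convex order with an atom that is too light to be observed.

Fix $\eta\in(0,1/5]$, to be chosen below, and set
$$
b=\lfloor L/(2\tau)\rfloor,\qquad r=\lfloor\eta b/2\rfloor,\qquad\varepsilon=r/n,\qquad y=\varepsilon/\eta .
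$$
Then $y$ is of order $L/n$. Let $j+1$ be the first integer larger than $\theta_1$ with $P_{\theta_0}(\{j+1\})\le y$. We have $j\to\infty$ and $j=o(L)$. For large $n$,
$$
P_{\theta_1}(\{j+1\})\ge e^{\theta_0-\theta_1}\Big(\frac{\theta_1}{\theta_0}\Big)^{j+1}\frac{\theta_0\,y}{j+1}\ge y .
$$
By continuity, some $\theta\in[\theta_0,\theta_1]$ satisfies $P_\theta(\{j+1\})=y$. Define
$$
G_0=P_\theta-\varepsilon v_j,\qquad G=G_0+\frac\eta n\big[(b-2)e_1-(b-1)e_2+e_b\big].
$$
Both are probability laws for large $n$.

The bracket equals $\sum_{i=2}^{b-1}(b-i)v_i$. Since $j\le b/2$, we have $\eta(b-j)/n\ge\varepsilon$. Thus $G-P_\theta$ is a nonnegative combination of the $v_i$, and $P_\theta\le_{\rm cx}G$. The exponential moment of $G$ exceeds that of $P_\theta$ by at most $(be^\tau+e^{\tau b})/n=o(1)$. Hence $G\in\mathcal A$.

Moreover, $q_0=e^{-\theta}$ and $q_{j+1}=(1-\eta)y$. By (6),
$$
d_{1/2}(G,\mathcal P)\ge c\eta\sqrt y\ge c\eta\sqrt{L/n}. \tag{15}
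$$

It remains to bound the power. We have $d_{1/2}^2(G,G_0)\le\eta/n+CL^2/n^2$, so
$$
\mathrm E_G\phi\le\mathrm E_{G_0}\phi+\sqrt\eta+o(1).
$$
Let $N$ come from $G_0$. The Poisson probabilities are decreasing near $j$, so $\mathrm EN_j\ge ny\ge5r\to\infty$. Hence $N_j\ge2r$ with probability tending to one.

The law $G_0$ has mass at least $(1-\eta)y\ge4\varepsilon$ at each of $j-1$, $j$ and $j+1$, and $G_0+\varepsilon v_j=P_\theta$. Monotonicity and Lemma 2(b) give
$$
\mathrm E_{G_0}\phi\le\mathrm E\phi(N+rv_j)+o(1)\le\mathrm E_{P_\theta}\phi+C\sqrt\eta+o(1),
$$
where $C$ is absolute and the remainder does not depend on $\phi$. Choose $\eta$ so that $(C+1)\sqrt\eta<\beta-\alpha$. Then $\mathrm E_G\phi<\beta$ for large $n$, and (15) completes the proof. ∎
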